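# SHARP STEPLENGTH THRESHOLDS FOR SINGLE TIMESCALE STOCHASTIC APPROXIMATION IN STRICTLY MONOTONE NASH GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic iterative proximal point method of Koshal, Nedić and Shanbhag solves strictly monotone, $L$-Lipschitz Nash games that have an equilibrium. Its analysis requires square summable steplengths and a summable gap between the players' steplengths. We determine how far both requirements can be relaxed. For deterministic steplengths that meet regularity conditions, and whose product with the prox-parameter tends to some $c<1$, we replace the two requirements by the divergence of one series. A two-player zero-sum game shows that this series gives the exact worst-case critical value of $L$.

For unbiased noise with bounded conditional fourth moments, there are two explicit consequences. With the common steplength $a/\sqrt k$ and the product held at $c$, the method converges in all such games if and only if $(1-c)a^2L^2\le(1+c)^3$. With a constant prox-parameter below $1/a$, and steplengths in a band of width $D/k$ around $ak^{-s}$, $1/2<s<1$, it converges if $DL<\pi(1-s)$ and can diverge if $DL>\pi(1-s)$.

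**Index Terms**— Stochastic approximation, variational inequalities, Nash games, steplength coordination, lower bounds

## 1. INTRODUCTION

Users of a communication network who compute an equilibrium by gradient steps cannot be expected to use identical steplengths. How much disagreement can be tolerated is therefore a basic design question. It is most delicate on unbounded strategy sets, such as the orthant of interference prices in a cognitive radio system, because the iterates may then escape to infinity.

Stochastic approximation for variational inequalities was studied by Jiang and Xu [8]. Koshal, Nedić and Shanbhag [9] (see also [10]) introduced a distributed iterative proximal point (IPP) method with steplengths $\alpha_{k,i}$ and prox-parameters $\theta_k$. For strictly monotone Lipschitz maps, they proved almost sure convergence when

$$\sum_k\alpha_{k,i}=\infty,\qquad\sum_k\alpha_{k,i}^2<\infty,\qquad \sum_k(\alpha_{k,\max}-\alpha_{k,\min})<\infty,$$

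and the products $\alpha_{k,i}\theta_k$ are almost decreasing with a limit below $1/2$.

Other coordination conditions are available under strong monotonicity [14] or with Tikhonov regularization [7]. Square summability can be traded for higher noise moments when the iterates are bounded or there is enough drift [1, 11]. On the negative side, Yoon and Loizou [13] show that stochastic extragradient with steplengths of order $k^{-1/2}$ can diverge on monotone problems. Instability caused by asynchronous updates appears in [12], and resonance in periodic zero-sum games appears in [5]. We know of no earlier matching upper and lower bounds for the setting of [9].

Our starting point is that, in finite dimensions, strict monotonicity gives an inward drift bounded away from zero far from the equilibrium. Discretization and steplength mismatch both expand distances multiplicatively. Convergence depends on whether the drift, discounted by the accumulated expansion, has an infinite sum. We compute the exact worst-case expansion rates in the presence of projections, noise and the proximal term. A unit of mismatch costs $L/2$ if only the cumulative mismatch is limited. It costs $L/\pi$ if the mismatch is limited at every iteration, whatever the number of players.

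These are worst-case statements. Above the threshold, some game and some permitted choice of steplengths lead to divergence, although particular choices may still converge.

Section 2 states the problem and the assumptions. Section 3 proves convergence, and Section 4 constructs the divergent game and derives the explicit thresholds. Section 5 concludes.

We write $\|x\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $\mathcal N_X(x)$ for the normal cone. The constant $C$ may change from line to line and, in pathwise arguments, may depend on the sample path.

## 2. PROBLEM DESCRIPTION

Each of $N$ players minimizes an expected cost, convex in its own decision, over $K_i\subseteq\mathbb R^{n_i}$. Let $F_i$ be the gradient of that cost in $x_i$, let $F=(F_1,\dots,F_N)$, and let $K=\prod_iK_i$. The equilibria solve $\mathrm{VI}(K,F)$: they are the points $x^*\in K$ with $(x-x^*)^TF(x^*)\ge0$ for all $x\in K$. From $x^0,x^1\in K$, the IPP method computes

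$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\theta_k(x_i^k-x_i^{k-1})+w_i^k\big)\big],\qquad k\ge1,\tag{1}$$

where $\alpha_{k,i}>0$ and $\theta_k\ge0$ are deterministic. Let $\mathcal F_k$ be generated by $x^0,x^1,w^1,\dots,w^{k-1}$.

**Assumption 1.**

(a) The sets $K_i$ are closed and convex.

(b) $F$ is strictly monotone and $L$-Lipschitz on $K$, and $\mathrm{VI}(K,F)$ has a solution $x^*$.

(c) $\mathbb E[w^k\mid\mathcal F_k]=0$. Either $\sum_k\alpha_{k,\max}^2\mathbb E[\|w^k\|^2\mid\mathcal F_k]<\infty$ a.s., or $\mathbb E[\|w^k\|^4\mid\mathcal F_k]$ is bounded by a constant.

The proximal term slows each player down, and we first account for this exactly. Let $\beta_{k,i}=\alpha_{k,i}\theta_k$ and suppose $\sup\beta_{k,i}<1$. The recursion $p_{k,i}=1-\beta_{k,i}p_{k+1,i}$ has the unique bounded solution

$$p_{k,i}=1-\beta_{k,i}+\beta_{k,i}\beta_{k+1,i}-\cdots\in[1-\beta_{k,i},1].$$

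Define the *effective steplength* $h_{k,i}=\alpha_{k,i}p_{k+1,i}$. It equals $\alpha_{k,i}/(1+c)$ when $\beta_{k,i}\equiv c$. Since $p_{k,i}=1-\theta_kh_{k,i}$, the inverse relation is

$$\alpha_{k,i}=h_{k,i}/(1-\theta_{k+1}h_{k+1,i}).\tag{2}$$

The *central steplength* and the *mismatch* are

$$h_k=\tfrac12(h_{k,\max}+h_{k,\min}),\qquad\delta_k=h_{k,\max}-h_{k,\min}.$$

Let $H_k$ multiply block $i$ by $h_{k,i}$. Put $B_k=\theta_kH_k$, $v^k=x^k-x^{k-1}$ and $z^k=x^k-B_kv^k$. Multiplying the optimality condition of (1) by $p_{k+1,i}$ gives

$$z^{k+1}-z^k=(I-B_{k+1})v^{k+1}+B_kv^k=-H_k(F(x^k)+w^k)-\nu^{k+1},\tag{3}$$

with $\nu^{k+1}\in\mathcal N_K(x^{k+1})$.

**Assumption 2.**

(a) $\beta_{k,i}<1$ and $\beta_{k,i}\to c\in[0,1)$ for all $i$. We write $b=\frac c{1+c}$ and $\kappa=1-2b=\frac{1-c}{1+c}$, so that $B_k\to bI$.

(b) $\sum_kh_k=\infty$, and $\sum_k(\delta_k-\eta h_k)_+<\infty$ for every $\eta>0$.

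(c) $\sum_k\big(h_k^3+h_k\delta_k+|h_{k+1}^2-h_k^2|+h_k^2|\theta_kh_k-b|\big)<\infty$.

For convergence results, $\beta_{k,i}<1$ is needed only for large $k$, since finitely many iterations may be discarded.

Call a real sequence $e_k$ *negligible* if, for every $\eta>0$, we have $\sum_{k=m}^l(e_k-\eta h_k)\le\eta$ for all large $m$ and all $l\ge m$. The terms of a convergent series are negligible, as are $h_k^2$ and $\delta_k$. Sums and positive multiples preserve negligibility.

A nonnegative negligible sequence tends to zero, so its shifts are negligible. So is its geometric convolution $\tilde e_k=\sum_{j\le k}\lambda^{k-j}e_j$, $0<\lambda<1$, because $(1-\lambda)\sum_{k=m}^l\tilde e_k\le\tilde e_{m-1}+\sum_{k=m}^le_k$.

The next lemma is a standard noise estimate (cf. [1]).

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $|\zeta_k|$ at most a fixed multiple of $\|w^k\|+\mathbb E[\|w^k\|\mid\mathcal F_k]$. Then $h_k\zeta_k$ and $h_k^2\|w^k\|^2$ are a.s. negligible.*

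*Proof.* Under the first alternative of Assumption 1(c), both series converge a.s. Under the second, split the large indices into consecutive blocks $W$ with $1\le\sum_Wh_k\le2$. Burkholder's inequality gives

$$\mathbb E\max_l\Big|\sum_{k\in W,\,k\le l}h_k\zeta_k\Big|^4+\mathbb E\Big(\sum_Wh_k^2\|w^k\|^2\Big)^2\le C\Big(\sum_Wh_k^2\Big)^2\le 2C\sum_Wh_k^3.$$

These bounds are summable, so both block quantities tend to zero a.s. An interval $[m,l]$ meets at most $2+\sum_{k=m}^lh_k$ blocks, and the claim follows. ∎

## 3. A SERIES TEST FOR ITERATIVE PROXIMAL-POINT SCHEMES

Given tolerances $\Delta_k\ge0$, define

$$S_\gamma(L)=\sum_{k}h_k\exp\Big(-\sum_{j\le k}\Big(\gamma L\Delta_j+\frac\kappa2L^2h_j^2\Big)\Big).\tag{4}$$

The notation $\epsilon_k\downarrow0$ means that $\epsilon_k$ is nonincreasing with limit zero. The zero sequence is allowed.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Then $x^k\to x^*$ a.s. in each of the following cases.*

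*(a) (Cumulative tolerance.) $\sum_{j\le k}\delta_j\le\sum_{j\le k}\Delta_j$ for all $k$, and $S_{1/2}(L)=\infty$.*

*(b) (Pointwise tolerance.) $\delta_k\le\Delta_k$ for large $k$, $\Delta_k/h_k\downarrow0$, $\mathbb E[\|w^k\|\mid\mathcal F_k]$ is bounded by a constant, and $S_{1/\pi}(L')=\infty$ for some $L'>L$.*

Part (a) contains Proposition 1 of [9]. That result assumes $\beta_{k,\max}\le(1+2L^2\alpha_{k,\max}^2)\beta_{k-1,\min}$. With square summability, this forces a common limit of the $\beta_{k,i}$ and $\sum_k(\beta_{k,\max}-\beta_{k,\min})<\infty$. Hence $\sum_k|p_{k,i}-p_{k,j}|<\infty$ and $\sum_k\delta_k<\infty$. With $\Delta_k=\delta_k$, the exponent in (4) is then bounded.

For the proof, translate so that $x^*=0$, and put $G=F-F(0)$. For a map $A$, let

$$\Phi_A(x)=\|x\|^{-2}\sum_i|A_i(x)^Tx_i|,\qquad\Phi_A(0)=0.$$

Write $\Phi_k=\Phi_G(x^k)\in[0,L]$ and $\rho_k=\frac12\delta_k\Phi_k+\frac\kappa2L^2h_k^2$.

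### 3.1. Convergence or Escape

**Lemma 2.** *Let Assumptions 1 and 2 hold, and define $r_k\ge1$ by*

$$r_k^2=1+\|z^k\|^2+(1-b)^2\|v^k\|^2+b\|v^{k-1}\|^2.$$

*Almost surely, $\|v^k\|=o(r_k)$, $r_k^2\sim1+\|x^k\|^2$, $r_{k+1}\sim r_k$, and*

$$r_{k+1}\le(1+\rho_k+\sigma_k)r_k-h_k\frac{G(x^k)^Tx^k}{r_k}+e_k\tag{5}$$

*for large $k$, where $\sigma_k\ge0$ is summable and $e_k$ is negligible.*

*Proof. Step 1: the increments.* Let $R_k=1+\|x^k\|$, and fix $\lambda\in(0,1)$ with $\lambda^2\ge\sup\beta_{k,i}$. Since projections are nonexpansive,

$$\|v^{k+1}\|\le\lambda^2\|v^k\|+Ch_k(R_k+\|w^k\|).\tag{6}$$

Let $M_k=\max_{j\le k}\lambda^{k-j}R_j$. Iterating (6) gives

$$\|v^{k+1}\|\le CM_k\sum_{j\le k}\lambda^{k-j}h_j+\xi_k,\tag{7}$$

where $\xi_k^2$ is negligible by Cauchy–Schwarz and Lemma 1. Thus $\|v^{k+1}\|=o(M_k)$.

Since $M_{k+1}=\max\{\lambda M_k,R_{k+1}\}\ge1$, we have $M_k=R_k$ infinitely often. If this holds for a large $k$, then $R_{k+1}\ge\lambda R_k$, so it also holds for $k+1$. Hence $M_k=R_k$ eventually, which proves the three asymptotic relations.

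*Step 2: remainders.* Let $\mathcal E$ be the cone of nonnegative sequences $\tau_k$ with $\sum_k\tau_k(\tau_k+h_k)<\infty$. By Assumption 2(c), it contains $h_k^2$, $\delta_k$, $|h_{k+1}-h_k|$ and $h_k\|B_k-bI\|$. By Cauchy–Schwarz,

$$\sum_k\tau_{k\pm j}h_k\le\sum_k\tau_kh_k+Cj\|\tau\|_{\ell^2}.$$

So $\mathcal E$ is closed under shifts and geometric convolution. In particular, $\sum_{j\le k}\lambda^{k-j}h_j\le Ch_k+\tau_k$ for some $\tau\in\mathcal E$.

Call a vector sequence *small* if its norm is at most $\tau_kR_k+\xi_k$, with $\tau\in\mathcal E$ and $\xi_k^2$ negligible. Call it *moderate* if the bound may also include $Ch_kR_k$. Both classes are closed under sums and shifts. Multiplying a moderate sequence by $h_k$ or by $B_k-bI$ makes it small.

The product of the norms of a small and a moderate sequence is at most $\sigma_kR_k^2+e_kR_k$, with $\sigma_k\ge0$ summable and $e_k\ge0$ negligible. For the cross terms, use $\xi_k(h_k+\tau_k)\le\xi_k^2+h_k^2+\tau_k^2$. We write $\mathrm{rem}$ for any quantity with such a bound.

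By (7), $v^k$ is moderate. Put $d^k=v^{k+1}-v^k$ and rewrite (3) as

$$v^{k+1}-bd^k=-g^k-\nu^{k+1},\tag{8}$$

where

$$g^k=H_k(F(x^k)+w^k)+(bI-B_{k+1})v^{k+1}+(B_k-bI)v^k.$$

Then $g^k-h_kG(x^k)$ is small. By Lipschitz continuity, so is $g^k-g^{k-1}$.

*Step 3: the projection.* Let $V_k=\|v^k\|^2$. The definition of the normal cone gives $(\nu^{k+1})^Tv^{k+1}\ge0\ge(\nu^k)^Tv^{k+1}$. We also have

$$2(v^{k+1})^Td^k=V_{k+1}-V_k+\|d^k\|^2,\qquad 2(v^{k+1})^Td^{k-1}\ge V_k-V_{k-1}-\|d^k\|^2.$$

Taking the inner product of (8) with $v^{k+1}$ yields

$$V_{k+1}\le\|g^k\|^2+b(V_{k+1}-V_k+\|d^k\|^2).\tag{9}$$

Taking instead the inner product of $v^{k+1}$ with the difference of (8) at $k$ and $k-1$ yields

$$2(\nu^{k+1})^Tv^{k+1}\le-(1-b)(V_{k+1}-V_k)-b(V_k-V_{k-1})-\kappa\|d^k\|^2+\mathrm{rem}.\tag{10}$$

*Step 4: the drift.* Expand the squared norms of $z^{k+1}=x^k+(I-B_{k+1})v^{k+1}$ and $z^k=x^k-B_kv^k$. Use (3), $(\nu^{k+1})^Tx^{k+1}\ge0$ and $F_i(0)^Tx_i^k\ge0$ to obtain

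$$\|z^{k+1}\|^2-\|z^k\|^2\le-2(x^k)^TH_k(G(x^k)+w^k)+2(\nu^{k+1})^Tv^{k+1}+\kappa V_{k+1}+b^2(V_{k+1}-V_k)+\mathrm{rem}.$$

Insert (9) and (10). The coefficient of $V_{k+1}-V_k$ becomes $\kappa b+b^2-(1-b)=-(1-b)^2$, and that of $\|d^k\|^2$ is negative. Therefore

$$r_{k+1}^2-r_k^2\le2\rho_k\|x^k\|^2-2h_kG(x^k)^Tx^k-2(x^k)^TH_kw^k+\mathrm{rem}.$$

Since $\rho\in\mathcal E$ and $\|x^k\|^2\le r_k^2+2\|x^k\|\|v^k\|$, we may replace $\|x^k\|^2$ by $r_k^2$. Now use $r_{k+1}-r_k\le(r_{k+1}^2-r_k^2)/(2r_k)$. The bound $\|x^k\|\le3r_k$ always holds, so Lemma 1 applies to $-(x^k)^TH_kw^k/r_k$. This proves (5). ∎

**Lemma 3.** *Under Assumptions 1 and 2, almost surely either $x^k\to0$, or*

$$\|x^k\|\to\infty\quad\text{and}\quad\sum_kh_k\exp\Big(-\sum_{j\le k}\rho_j\Big)<\infty.$$

*Proof.* For $x\in K$ with $\|x\|\ge\varepsilon$, put $y=\varepsilon x/\|x\|\in K$. Monotonicity gives $G(x)^Tx\ge(\|x\|/\varepsilon)G(y)^Ty$. By strict monotonicity and compactness, $G(y)^Ty$ is bounded away from zero. Hence for every $q>1$ there is $\mu>0$ such that, for large $k$ with $r_k\ge q$,

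$$r_{k+1}\le(1+\rho_k+\sigma_k)r_k-\mu h_k+e_k.\tag{11}$$

While $r_k\in[q,q']$, its increments are at most a negligible sequence minus $\mu h_k$. Since $r_{k+1}\sim r_k$, it crosses $[q,q']$ upward only finitely often. It also cannot remain there forever. Thus $r_k\to1$ or $r_k\to\infty$.

In the second case, let $P_k=\exp\sum_{j\le k}(\rho_j+\sigma_j)$. Then (11) gives

$$\frac{r_{k+1}}{P_k}\le\frac{r_k}{P_{k-1}}-\frac{\mu h_k}{2P_k}+\frac{e_k-\mu h_k/2}{P_k}.$$

Since $1/P_k$ is nonincreasing, Abel summation bounds the partial sums of the last term from above. Hence $\sum_kh_k/P_k<\infty$. ∎

### 3.2. Averaging Along an Escaping Path

We now show that, along an escaping path, $\Phi_k$ is at most $2L/\pi$ on average. We need a Bernstein-type inequality for nonnegative functions, which we prove as a tool and without a claim of priority. The proof uses the classical bound on the discriminant of points on a circle, and the idea of taking critical values as coordinates (cf. [4]). Write $\langle g\rangle=\lim_{T\to\infty}T^{-1}\int_0^Tg$.

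**Lemma 4.** *If $g\ge0$ is a finite trigonometric sum with real frequencies in $[-\sigma,\sigma]$, then $\langle|g'|\rangle\le\frac{2\sigma}\pi\langle g\rangle$.*

*Proof.* Let $\mathcal T$ be the set of real trigonometric polynomials of degree $m$ with $2m$ distinct zeros per period $2\pi$. Each $f\in\mathcal T$ has exactly $2m$ critical points $t_j$, and $f(t_j)f''(t_j)<0$. Let $a_j=|f(t_j)|$. The function

$$U(y)=\frac1\pi\int_0^\pi\log|2y-2\cos\varphi|\,d\varphi$$

vanishes on $[-1,1]$ and equals $\operatorname{arccosh}|y|$ elsewhere. We claim that

$$\frac1{2m}\sum_j\log^+a_j\le\langle U(f)\rangle.\tag{12}$$

Suppose first that all $a_j\ge1$. Let $\ell$ be the modulus of the coefficient of $e^{\mathrm imt}$ in $f$. For $0<\varphi<\pi$, the polynomial $f-\cos\varphi$ has $2m$ real zeros per period. Jensen's formula therefore gives $\langle U(f)\rangle=\log2\ell$. Let $u_l$ be the zeros of $f$. Factoring $f$ and $f'$ gives

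$$\prod_ja_j=\prod_l\frac{|f'(u_l)|}m=\Big(\frac\ell m\Big)^{2m}\prod_{l\ne l'}|e^{\mathrm iu_l}-e^{\mathrm iu_{l'}}|\le(2\ell)^{2m},$$

by Hadamard's inequality for the Vandermonde determinant. This proves (12) in this case.

If some $a_j<1$, deform $f$ along the flow

$$\partial_\tau f(t)=-\frac{f'(t)\cot((t-t_j)/2)}{2|f''(t_j)|},$$

following $t_j$ continuously. The right side is a trigonometric polynomial of degree at most $m$. It equals $\operatorname{sgn}f(t_j)$ at $t_j$ and vanishes at the other critical points. Thus $a_j$ increases at unit speed while the other critical values stay fixed. Positive lower and upper bounds on all the $a_l$ define a compact subset of $\mathcal T$, so the flow exists until $a_j=1$.

For smooth $\tilde U\ge0$ vanishing on $[-1,1]$, integration by parts gives

$$\partial_\tau\int_0^{2\pi}\tilde U(f)\,dt=-\frac1{4|f''(t_j)|}\int_0^{2\pi}\frac{\tilde U(f(t))}{\sin^2((t-t_j)/2)}\,dt\le0.$$

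By approximation, the right side of (12) does not increase, while the left side is unchanged. Repeating this for each $a_j<1$ proves (12).

Apply (12) to $f/q$ and integrate against $q\,dq$ on $(0,\infty)$. Since $\int\log^+(a/q)\,q\,dq=a^2/4$ and $\int U(y/q)\,q\,dq=y^2/2$, we get

$$\langle|(f^2)'|\rangle=\frac1\pi\sum_ja_j^2\le\frac{4m}\pi\langle f^2\rangle.$$

Next let $g>0$ be a trigonometric polynomial of degree at most $2m$. By the Fejér–Riesz theorem, $g=|P(e^{\mathrm it})|^2$, where $\deg P\le2m$ and $P$ has no zeros in the closed unit disc. The curve $e^{-\mathrm imt}P(e^{\mathrm it})=f_1+\mathrm if_2$ winds $m$ times around zero, so $f_1,f_2\in\mathcal T$. Since $g=f_1^2+f_2^2$, we obtain $\langle|g'|\rangle\le\frac{4m}\pi\langle g\rangle$. This extends to $g\ge0$ by continuity.

For general frequencies, take a Schwartz function $\chi\ge0$ with integral one and spectrum in $[-1,1]$. Periodize $u(t)=\varepsilon\chi(\varepsilon t)g(t)$ with period $4\pi m/(\sigma+\varepsilon)$, and apply the preceding case after rescaling. Letting $m\to\infty$ gives $\int|u'|\le\frac2\pi(\sigma+\varepsilon)\int u$. Now let $\varepsilon\to0$. ∎

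The next proof uses the observation of Dafermos and Slemrod [3] that a contraction semigroup acts isometrically on its limit sets.

**Lemma 5.** *Let $\mathcal C=\prod_i\mathcal C_i$ be a product of closed convex cones. Let $A$ be monotone and $L$-Lipschitz on $\mathcal C$, with $A(0)=0$. Let $y:[0,\infty)\to\mathcal C$ be a Lipschitz solution of*

$$-\dot y-A(y)\in\mathcal N_{\mathcal C}(y)\quad\text{a.e.}\tag{13}$$

*Then either $y(t)\to0$, or $\limsup_{T\to\infty}T^{-1}\int_0^T\Phi_A(y)\le2L/\pi$.*

*Proof.* Distances between solutions are nonincreasing, and $0$ is a solution. Suppose $\|y(t)\|\downarrow\ell>0$. Along some $s_j\to\infty$, the translates $y(s_j+\cdot)$ converge locally uniformly to a solution $\bar y$ on $\mathbb R$. By nonexpansiveness the convergence is uniform on $[0,\infty)$, so it suffices to treat $\bar y$.

Both $\|\bar y(t)\|$ and $\|\bar y(t+u)-\bar y(t)\|$ are independent of $t$. Time shifts therefore preserve inner products on the orbit. Hence $\bar y(t)=e^{-tJ}\bar y(0)$ for a skew-symmetric operator $J$ on the span of the orbit.

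Let $Q$ be the convex hull of the orbit, and let $E$ be the span of $Q-Q$. The range of $J$ lies in $E$. For $x\in Q$, monotonicity and (13) give

$$(A(x)-Jx)^T(x-\bar y(t))=(A(x)-J\bar y(t))^T(x-\bar y(t))\ge0.$$

Thus $(A(x)-Jx)^T(x-x')\ge0$ for all $x'\in Q$. On the relative interior of $Q$, this forces $Jx=\Pi_EA(x)$. So $J$ has norm at most $L$ on $E$, and all its eigenvalues have modulus at most $L$.

It follows that $g_i=\|\bar y_i\|^2$ has frequencies in $[-2L,2L]$. A normal to a cone is orthogonal to its base point, so $g_i'=-2A_i(\bar y)^T\bar y_i$. Lemma 4 now gives

$$\langle\Phi_A(\bar y)\rangle=\frac1{2\ell^2}\sum_i\langle|g_i'|\rangle\le\frac{2L}{\pi\ell^2}\sum_i\langle g_i\rangle=\frac{2L}\pi.\qquad∎$$

To pass from (1) to (13), we rescale at infinity, as Borkar and Meyn do [2]. Unlike theirs, our limiting flow need not be asymptotically stable.

**Lemma 6.** *Let Assumptions 1 and 2 hold, with $\mathbb E[\|w^k\|\mid\mathcal F_k]$ bounded by a constant. Almost surely on $\{\|x^k\|\to\infty\}$,*

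$$\limsup_k\frac{\sum_{j\le k}h_j\Phi_j}{\sum_{j\le k}h_j}\le\frac{2L}\pi.$$

*Proof.* Let $t_k=\sum_{j<k}h_j$. Take any sequence of indices $m\to\infty$ and put $R=\|x^m\|$. Define $y_m(t)=x^k/R$ for $t_k\le t_m+t<t_{k+1}$.

Fix $T$. Dropping the negative term in (5) and using Abel summation as in Lemma 3 gives

$$\sup_{[0,T]}\|y_m\|\le1+o(1).\tag{14}$$

Apply Lemma 1 with $\zeta_k=\|w^k\|-\mathbb E[\|w^k\|\mid\mathcal F_k]$. It shows that $\sum h_k\|w^k\|=O(1)$ over this window. Summing (6), the variation of $y_m$ on $[s,t]\subseteq[0,T]$ is at most $C(t-s)+o(1)$, with $C$ independent of $T$.

Along a subsequence, $y_m$ therefore converges locally uniformly to a Lipschitz function $y$. We may also assume that the maps $u\mapsto G(\Pi_K(Ru))/R$ converge locally uniformly to a map $A$. The values of $y$ lie in the recession cone $\mathcal C$ of $K$, which is a product of cones. Since $R\mathcal C\subseteq K$, the map $A$ satisfies the hypotheses of Lemma 5.

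By (3), the step functions with values $\nu^{k+1}/(Rh_k)$ are bounded in $L^1[0,T]$. Their indefinite integrals converge uniformly to that of $-\dot y-A(y)$. For $u\in\mathcal C$ we have $(\nu^{k+1})^T(u-x^{k+1}/R)\le0$. Integrating and passing to the limit gives

$$\int_s^t(-\dot y-A(y))^T(u-y)\le0\qquad\text{for all }s<t.$$

Hence $y$ solves (13).

Fix $\eta>0$. Call a window $[m,m')$ *good* if the $h_k$-weighted average of $\Phi_k$ on it is at most $2L/\pi+\eta$. Call it *contracting* if $\|x^{m'}\|\le\|x^m\|/2$. There is a $T$ such that every $m\ge T$ starts a good or contracting window with $1\le t_{m'}-t_m\le T$. Otherwise, choose a violating $m$ for each integer $T$ and extract a limit $y$ as above. Either alternative of Lemma 5 then gives a contradiction.

Cover the large indices by consecutive windows of this kind. By (14), $\log\|x^k\|$ increases by at most $o(1)$ across each window. It decreases by at least $\log2$ across a contracting one. Since $\|x^k\|\to\infty$, contracting windows have density zero. As $\Phi_k\le L$ and $\eta$ is arbitrary, the lemma follows. ∎

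*Proof of Proposition 1.* We exclude the second alternative of Lemma 3. In case (a), this follows from $\Phi_k\le L$.

In case (b), consider an escaping path. By Lemma 6, the partial sums of $h_j(\Phi_j-2L'/\pi)$ are bounded above. Abel summation with the nonincreasing weights $\Delta_j/h_j$ gives

$$\frac12\sum_{j\le k}\delta_j\Phi_j\le\frac{L'}\pi\sum_{j\le k}\Delta_j+C.$$

Lemma 3 then implies $S_{1/\pi}(L')<\infty$, a contradiction. ∎

## 4. A DIVERGENT ZERO-SUM GAME

For $0<\omega<L$, consider two players with $K_1=K_2=\mathbb R$ and costs

$$f_1=-f_2=\omega x_1x_2+(L-\omega)(\log\cosh x_1-\log\cosh x_2).\tag{15}$$

The gradient map is $F(x)=\omega(x_2,-x_1)+(L-\omega)(\tanh x_1,\tanh x_2)$. It is strictly monotone and $L$-Lipschitz, and $x^*=0$.

**Proposition 2.** *Let a common steplength $\alpha_k$ and prox-parameters $\theta_k$ satisfy Assumption 2(a), with $\alpha_k\to0$, $\alpha_{k+1}/\alpha_k\to1$ and $\sum_k\alpha_k=\infty$. Let $h_k$ be the effective steplength, and let $\Delta_k/h_k\downarrow0$. Suppose that $S_\gamma(L')<\infty$, where $\gamma\in\{1/2,1/\pi\}$ and $0<L'<\omega<L$.*

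*Then there are deterministic steplengths $\alpha_{k,1},\alpha_{k,2}$ and a point $x^0=x^1$ for which method (1), applied to game (15) with $w^k=0$, gives $\|x^k\|\to\infty$. These steplengths satisfy Assumption 2(a), have central steplength $h_k$ and mismatch $\delta_k=O(\Delta_k)$, and obey, for all $k$,*

$$\sum_{j\le k}\delta_j\le\sum_{j\le k}\Delta_j\quad\text{if }\gamma=\tfrac12,\qquad\qquad\delta_k\le\Delta_k\quad\text{if }\gamma=\tfrac1\pi.$$

*They can be taken equal to $\alpha_k$ up to any prescribed index.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $F(x)=-\mathrm i\omega x+O(1)$.

*Step 1: the steplengths.* If $\gamma=1/\pi$, let $\chi\equiv1$. If $\gamma=1/2$, let $\chi\ge0$ be smooth and $2\pi$-periodic, with mean slightly below one and concentrated near $\pi/4$. In both cases we can ensure that

$$\frac\omega2\big\langle\chi(\varphi)|\sin2\varphi|\big\rangle>\gamma L'.\tag{16}$$

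We will choose a small $\eta>0$, then a large $k_0$, and then a large real starting point $x^0=x^1=R$. The constants in $O(\cdot)$ and $C$ are independent of these three choices.

With $\varphi_k=\arg z^k$, set $h_{k,1}=h_k+d_k/2$ and $h_{k,2}=h_k-d_k/2$, where

$$d_k=0\quad(k\le k_0),\qquad d_k=-\Delta_k\chi(\varphi_k)\operatorname{sgn}(\sin2\varphi_k)\quad(k>k_0).$$

This is not circular. Relation (3) determines $z^k$ from data at time $k-1$. Then $z^k$ determines $B_k$, and $x^k=x^{k-1}+(I-B_k)^{-1}(z^k-x^{k-1})$.

Define $\alpha_{k,i}$ by (2). Since $d_k=o(h_k)$ uniformly, these steplengths satisfy Assumption 2(a) when $k_0$ is large. By uniqueness of the bounded solution $p_{k,i}$, their effective steplengths are the $h_{k,i}$. There is no noise, so they are deterministic.

*Step 2: the initial phase.* We shall prove by induction that, for $k\ge k_0$,

$$|z^k|\ge\eta^{-2},\qquad|v^k-\mathrm i\omega h_kz^k|\le\eta h_k|z^k|.\tag{17}$$

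First run the common steplength on the linear map $-\mathrm i\omega x$, from $x^0=x^1=1$. With $\beta_k=\alpha_k\theta_k$, the ratios $q_k=x^k/x^{k-1}$ obey

$$q_{k+1}=1-\beta_k+\beta_k/q_k+\mathrm i\omega\alpha_k.$$

Hence $\operatorname{Re}q_k\ge1-\sup_j\beta_j>0$, and no iterate vanishes. The numbers $u_k=(q_k-1)/(q_k+c)$ satisfy $u_{k+1}=-cu_k+o(1)$, so $q_k\to1$. From $v^{k+1}=\mathrm i\omega\alpha_kx^k-\beta_kv^k$ we then get

$$\frac{v^{k+1}}{h_{k+1}x^{k+1}}=\mathrm i\omega(1+c)+o(1)-(c+o(1))\frac{v^k}{h_kx^k}.$$

Therefore $v^k/(h_kz^k)\to\mathrm i\omega$.

For fixed $k_0$, the iterates of game (15) up to time $k_0$, divided by $R$, tend to these linear iterates as $R\to\infty$. So (17) holds at $k_0$ when $k_0$, and then $R$, are large.

*Step 3: one iteration.* Assume (17) at $k$. For large $k_0$ we have $|d_k|\le\eta h_k$ and $x^k=z^k(1+\mathrm ib\omega h_k+O(\eta h_k))$. Since $H_ky=h_ky+\frac12d_k\bar y$, relation (3) gives

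$$\frac{z^{k+1}}{z^k}=1+\mathrm i\omega h_k-b\omega^2h_k^2-\frac{\mathrm i\omega}2d_ke^{-2\mathrm i\varphi_k}+O\Big(\eta h_k^2+\frac{h_k}{|z^k|}\Big).$$

Take arguments and moduli, and use $\frac12-b=\frac\kappa2>0$ and $\omega>L'$. For small $\eta$ and large $k_0$, we obtain

$$\varphi_{k+1}-\varphi_k=\omega h_k(1+O(\eta)),\qquad|z^{k+1}|\ge e^{g_k}|z^k|-Ch_k,\tag{18}$$

where $g_k=\frac\omega2|d_k\sin2\varphi_k|+\frac\kappa2L'^2h_k^2$.

Moreover, (1) gives

$$v^{k+1}-\mathrm i\omega h_{k+1}z^{k+1}=-c(v^k-\mathrm i\omega h_kz^k)+o(h_k|z^k|)+O(h_k),$$

where the $o(\cdot)$ term is uniform in $R$. The modulus of the right side is at most $(c\eta+o(1)+O(\eta^2))h_{k+1}|z^{k+1}|$. Since $c<1$, the second part of (17) holds at $k+1$.

*Step 4: accumulated growth.* Assume (17) on $[k_0,k]$, and let $\psi$ be $\chi$ or $\chi(\varphi)|\sin2\varphi|$. By (18),

$$h_j\psi(\varphi_j)=\omega^{-1}\int_{\varphi_j}^{\varphi_{j+1}}\psi+O(\eta h_j).$$

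Periodicity and Abel summation with $\epsilon_j=\Delta_j/h_j$ yield

$$\Big|\sum_{k_0<j\le k}\Delta_j\big(\psi(\varphi_j)-\langle\psi\rangle\big)\Big|\le C\eta\sum_{k_0<j\le k}\Delta_j+C\epsilon_{k_0}.\tag{19}$$

Put $\Gamma_k=\sum_{j=k_0}^kg_j\ge0$. For small $\eta$, (16) and (19) give

$$\Gamma_k\ge\sum_{j\le k}\Big(\gamma L'\Delta_j+\frac\kappa2L'^2h_j^2\Big)-C_0,$$

where $C_0$ depends on $k_0$ but not on $R$. Iterating (18) gives

$$|z^{k+1}|\ge e^{\Gamma_k}\big(|z^{k_0}|-Ce^{C_0}S_\gamma(L')\big).$$

For large $R$ the bracket exceeds $\eta^{-2}$, which closes the induction. Since $S_\gamma(L')<\infty$ and $\sum_kh_k=\infty$, we have $\Gamma_k\to\infty$. Hence $|x^k|\sim|z^k|\to\infty$.

*Step 5: the tolerances.* If $\gamma=1/\pi$, then $\delta_k=|d_k|\le\Delta_k$. If $\gamma=1/2$, then (19) and $\langle\chi\rangle<1$ give

$$\sum_{j\le k}\delta_j\le\sum_{k_0<j\le k}\Delta_j+C\epsilon_{k_0}\qquad(k>k_0).$$

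For large $k_0$, we have $C\epsilon_{k_0}\le\epsilon_{k_0}\sum_{j\le k_0}h_j\le\sum_{j\le k_0}\Delta_j$. ∎

If the common steplength satisfies Assumption 2 and $\sum_kh_k\Delta_k<\infty$, then the constructed steplengths satisfy Assumption 2 as well. In that case Propositions 1 and 2 identify

$$L_\gamma^*=\sup\{L\ge0:S_\gamma(L)=\infty\}$$

as the exact critical Lipschitz constant for each kind of tolerance.

### 4.1. Explicit Thresholds

Say that a rule for choosing steplengths is *safe* if $x^k\to x^*$ a.s. for every deterministic choice it permits, every game satisfying Assumption 1(a)–(b), every starting pair, and all unbiased noise with bounded conditional fourth moments.

**Corollary 1.** *Let $a,D>0$.*

*(a) Let $c\in[0,1)$. The rule $\alpha_{k,i}=a/\sqrt k$, $\theta_k=c\sqrt k/a$ is safe if and only if*

$$(1-c)a^2L^2\le(1+c)^3.$$

*(b) Let $\theta_k\equiv\theta\in[0,1/a)$ and $1/2<s<1$. The rule $|\alpha_{k,i}-ak^{-s}|\le D/(2k)$ is safe if $DL<\pi(1-s)$, and is not safe if $DL>\pi(1-s)$.*

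*(c) For $s=1/2$, the rule in (b) is safe if $a^2L^2+2DL/\pi<1$, and is not safe if $a^2L^2+2DL/\pi>1$.*

*Proof.* In (a), $h_k=a/((1+c)\sqrt k)$ and Assumption 2 holds. With $\Delta_k=0$, the terms of (4) have order $k^{-(1+u)/2}$, where $u=(1-c)a^2L^2/(1+c)^3$. Apply Proposition 1(a) if $u\le1$ and Proposition 2 if $u>1$.

In (b) and (c), the recursion for $p_{k,i}$ gives $p_{k,i}=1+O(k^{-s})$ and $p_{k,i}-p_{k,j}=O(1/k)$. Hence $h_k=ak^{-s}+O(1/k)$ and $\delta_k\le(D+o(1))/k$, and Assumption 2 holds from some index on. Take $\Delta_k=(D'/a)k^{s-1}h_k$. The terms of $S_{1/\pi}(L')$ are

$$k^{-s-D'L'/\pi+o(1)}\quad(s>\tfrac12),\qquad k^{-1/2-D'L'/\pi-a^2L'^2/2+o(1)}\quad(s=\tfrac12).$$

Below the threshold, choose $D'>D$ and $L'>L$ close to $D$ and $L$, and apply Proposition 1(b). Above it, choose $D'<D$ and $L'<L$ close to $D$ and $L$, and apply Proposition 2 with $\alpha_k=ak^{-s}$. By (2), the resulting steplengths satisfy $|\alpha_{k,i}-\alpha_k|\le(D'/2+o(1))/k$. They equal $\alpha_k$ up to an index of our choice, so they obey the rule. ∎

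For $c=0$, part (a) concerns projected stochastic gradient play: the steplength $a/\sqrt k$ is safe exactly when $aL\le1$. The proximal term enlarges the safe range of $a$ by the factor $\sqrt{(1+c)^3/(1-c)}$.

The value $c=1$ cannot be admitted in Proposition 1. Take $K=\mathbb R$, $F(x)=x$, $w^k=0$ and $\alpha_k\theta_k\equiv1$. Then $y^k=(-1)^kx^k$ satisfies $y^{k+1}=y^{k-1}+\alpha_ky^k$. Starting from $y^0=y^1=1$, we get $|x^k|\ge1$ for all $k$.

## 5. CONCLUDING REMARKS

For regular steplengths, the square summability and coordination requirements of [9] can be replaced by the divergence of the series (4). Game (15) shows that none of the constants $1/2$, $1/\pi$ and $\kappa/2$ in this test can be lowered.

Two questions remain open. The boundary case $L=L_\gamma^*$ is settled here only when Proposition 1(a) applies, as it does in Corollary 1(a). Also, the mismatch in Proposition 2 oscillates, so requiring each player's steplength to be nonincreasing might allow a larger tolerance.
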